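\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Mean Bounds for Small Samples\\ Beyond Bounded Support and Equal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Phan2021} proved guaranteed coverage for a family of upper confidence bounds on the mean, assuming i.i.d.\ data with a known upper limit. Gaffke's bound lies below that whole family, and \citet{VT2026} showed that it has the same guarantee for independent data with a common mean. We strengthen their theorem in two ways. First, we replace the upper limit by a \emph{tail envelope}, such as one implied by a moment bound. The resulting bound has guaranteed coverage at every sample size and confidence level, involves no clipping, and is optimal for the order it induces. Second, we keep the upper limit and let the means be arbitrary. We prove that Gaffke's statistic, divided by its value at the vector of means, is a valid $p$-value. It follows that Gaffke's bound, and every bound of Phan et al., misses the average mean with probability at most $2\alpha$. No constant smaller than $2$ works for all $n$ and $\alpha$.
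\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the problem of bounding a mean $\mu$ from above, given independent observations $\X=(X_1,\dots,X_n)$. Lower bounds follow by changing signs. An upper confidence bound (UCB) $B^\alpha$ has \emph{guaranteed coverage} on a class of distributions if
\begin{equation}
\PP(B^\alpha(\X)<\mu)\le\alpha
\end{equation}
throughout the class, for every $n\ge1$ and $\alpha\in(0,1)$.

The main theorem of \citet{Phan2021} provides such a bound, $b^\alpha_{D,T}$, for every function $T$ used to order the samples. It assumes that the observations lie in a set $D$ with a finite supremum $b$, and that they are identically distributed. Both assumptions are restrictive. A measurement may have light tails and still have no known upper limit, and observations from different sites or strata seldom have the same mean. We relax each assumption in turn.

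\textbf{Unbounded data.} Suppose we know how much the mean can drop when large values are discarded. From this information we build a positive random variable $W$, add it to a randomly weighted average of the sample, and take a quantile. Theorem~\ref{thm:envelope} shows that this UCB has guaranteed coverage.

\textbf{Unequal means.} Suppose that $X_i\le b$ and that the means $\bmu=(\mu_1,\dots,\mu_n)$ are arbitrary. Let $K_t$ be Gaffke's statistic for a candidate value $t$. Theorem~\ref{thm:unequal} states that
\begin{equation}
\PP(K_t(\X)\le\beta)\le \beta/K_t(\bmu).
\end{equation}
The denominator is $1$ when every $\mu_i\ge t$, and it is at least $1/2$ when $t$ is the average of the $\mu_i$.

The main theorem of \citet{Phan2021} is a special case of each result. We now review the earlier work, grouped by its assumptions.

\subsection{Bounds for bounded data with a common mean}

\textbf{Phan, Thomas and Learned-Miller.} The bound $b^\alpha_{D,T}(\x)$ is a quantile of the largest Dirichlet-weighted mean among all samples that $T$ places at or below $\x$. One choice of $T$ dominates the bound of \citet{Anderson1969}.

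\textbf{Gaffke's bound.} \citet{Gaffke2005} and \citet{LMT2019} use the weighted mean of $\x$ alone, which gives a bound no larger than $b^\alpha_{D,T}$ for any $T$. Its coverage was proved by \citet{VT2026}, for independent observations that need not be identically distributed. Theirs is the result closest to ours. Our central induction adapts their argument, in which each new variable is inserted at a random position of a chain. \citet{Ming2026} prove that Gaffke's interval is asymptotically efficient, and \citet{BLM2026} prove that the bound is optimal for its own order. \citet{ZhuDuchi2026} study other tests for nonnegative data under a leave-one-out conditional mean assumption.

\subsection{Bounds for unbounded data}

\citet{RMT2026} give efficient intervals under a sub-Gaussian assumption or a bound on a moment of order $p>2$. Their main constructions are supermartingales and allow dependence, which ours does not. For independent data they also apply Gaffke's test after clipping at a chosen level and correcting for the bias. We compare with clipping in Section~\ref{sec:clipping}.

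\subsection{Bounds for unequal means}

The inequality of \citet{Hoeffding1963} covers the average of unequal means, but it does not adapt to the variance. For Bernoulli data, \citet{MattnerTasto2015} use a theorem of \citet{Hoeffding1956} to find the optimal bound based on the number of successes. They also show that the one-sided Clopper--Pearson bound is not valid in this setting. Some loss is therefore unavoidable for Gaffke's bound, which reduces to Clopper--Pearson on binary samples.

\section{A Family of Confidence Bounds}
\label{sec:family}

Bold letters denote vectors, and $Q(p,Y)=\inf\{y:\PP(Y\le y)\ge p\}$. For a vector $\z$ of any length $k$, let
\[
A(\z)=\sum_{i=1}^k V_iz_i ,
\]
where the weights $(V_1,\dots,V_k)$ are uniform on the probability simplex. This is the Bayesian bootstrap mean of \citet{Rubin1981}. The weights can be generated as $V_i=E_i/\sum_jE_j$ with independent standard exponentials $E_i$. The law of $A(\z)$ does not depend on the order of the entries. Unless all entries are equal, it has a density that is positive between the smallest and the largest entry.

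\textbf{Gaffke's bound.} For $\x\in(-\infty,b]^n$, append $b$ to the sample and define
\[
G^\alpha(\x)=Q(1-\alpha,A(\x,b)),\qquad K_t(\x)=\PP(A(\x,b)\ge t).
\]
The variable $A(\x,b)$ has the law of the induced mean of \citet{Phan2021}. The supremum that defines their bound runs over a set containing $\x$, so for every $T$ and every $D$ with $\sup D=b$,
\begin{equation}
\label{eq:dominates}
G^\alpha(\x)\le b^\alpha_{D,T}(\x),\qquad \x\in D^n .
\end{equation}

\textbf{An assumption on the upper tail.} We replace the number $b$ by a function.

\begin{definition}[Envelope]
An \emph{envelope} is a twice continuously differentiable function $c:(0,\infty)\to(0,\infty)$ that is nonincreasing and log-convex. An integrable variable $X$ with mean $\mu$ \emph{has envelope $c$} if
\begin{equation}
\label{eq:envelope}
\EE[X\mid X\le\mu+c(w)]\ge\mu-w\qquad\text{for all }w>0 .
\end{equation}
\end{definition}

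In words, discarding the values more than $c(w)$ above the mean lowers the mean by at most $w$. A constant envelope is an upper limit on the support. Section~\ref{sec:examples} derives envelopes from moment and sub-Gaussian assumptions.

\textbf{The correction term.} Let $W$ be a positive random variable, independent of the weights, with survival function and density
\begin{equation}
\label{eq:W}
S(w)=\exp\left(-\int_0^w\frac{n\,ds}{s+c(s)}\right),\qquad \psi(w)=\frac{nS(w)}{w+c(w)},\qquad w>0 .
\end{equation}
For $w\le0$ we put $S(w)=1$ and $\psi(w)=0$. Since $w+c(w)\ge\min\{1,c(1)\}$, the density is bounded. The relation between $c$ and $S^{1/n}$ is the classical one between a distribution and its barycenter function \citep{AzemaYor1979}.

\begin{definition}[Upper confidence bound]
For an envelope $c$ and a sample $\x\in\R^n$,
\[
B^\alpha_c(\x)=Q(1-\alpha,A(\x)+W).
\]
\end{definition}

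With a constant envelope we recover Gaffke's statistic.

\begin{lemma}
\label{lem:constant}
Let $t<b$ and $c\equiv b-t$. Then $\PP(A(\x)+W\ge t)=K_t(\x)$.
\end{lemma}
\begin{proof}
The variable $A(\x,b)$ has the law of $(1-R)A(\x)+Rb$, where $R\sim\mathrm{Beta}(1,n)$ is independent of $A(\x)$. This is at least $t$ exactly when $A(\x)+cR/(1-R)\ge t$. Finally, $\PP(cR/(1-R)>w)=(1+w/c)^{-n}=S(w)$.
\end{proof}

\subsection{Guaranteed Coverage}

It is convenient to work with the shortfalls $z_i=t-x_i$. Define
\[
H(\z)=\EE\,S(A(\z))\quad(\z\in\R^n),\qquad f(\z)=\EE\,\psi(A(\z))\quad(\z\in\R^{n+1}).
\]
Then $H(\z)=\PP(A(\x)+W\ge t)$. The function $H$ is positive, continuous, and nonincreasing in each entry, and it equals $1$ when no entry is positive. Both of our coverage theorems come from the inequality
\begin{equation}
\label{eq:ratio}
\PP(H(\Z)\le\beta)\le\frac{\beta}{H(\EE\Z)}\qquad\text{for all }\beta>0 .
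\end{equation}

\subsubsection{Preview of proof}

Take an increasing sequence of samples $\z^0,\dots,\z^J$, and give $\z^j$ the mass $H(\z^j)-H(\z^{j+1})$, with mass $H(\z^J)$ on the last one. Under this measure the set $\{H\le\beta\}$ has mass at most $\beta$. The idea of \citet{VT2026} is to dominate the law of the data by such measures. They do so by adding one centered two-point variable at a time.

We keep all $n$ coordinates from the start. Initially each coordinate equals its mean, and the sequence has a single point of mass $H(\EE\Z)$. This is the source of the denominator in Eq.~\eqref{eq:ratio}. We then reveal the atoms of the distributions from the smallest to the largest. Each step splits a conditional mean $m$, which need not be zero, into an atom $u<m$ and a new conditional mean $v>m$.

Two facts let the domination survive a split. In the interior of the sequence we use a monotone ratio property of $f$, which comes from the log-convexity of $c$. At the last point we use the envelope condition, which matches the hazard rate of $W$.

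\subsubsection{Main Result}
\label{sec:main}

The proofs of the next two lemmas are in Appendix~\ref{apx:lemmas}.

\begin{lemma}
\label{lem:diff}
Let $\y\in\R^{n-1}$, $m<v$, $u\in\R$, and $M=A(\y,m,v)$. Then
\begin{align}
H(\y,m)-H(\y,v)&=\frac{v-m}{n}\,f(\y,m,v),\label{eq:diff1}\\
(v-u)H(\y,v)-(m-u)H(\y,m)&=(v-m)\,\EE\Big[S(M)-\frac{M-u}{n}\,\psi(M)\Big].\label{eq:diff2}
\end{align}
\end{lemma}

\begin{lemma}
\label{lem:tp}
Let $\y\in\R^{n-1}$, $x\le x'$ and $m\le v$. If none of the four arguments below is the zero vector, then
\[
f(\y,x,m)\,f(\y,x',v)\le f(\y,x,v)\,f(\y,x',m).
\]
\end{lemma}

We first prove Eq.~\eqref{eq:ratio} for finite supports.

\begin{lemma}
\label{lem:finite}
Let $Z_1,\dots,Z_n$ be independent and finitely supported. Suppose that for every atom $u$ of any of them, and every $j$ with $\PP(Z_j>u)>0$,
\begin{equation}
\label{eq:C}
u\ge-c(w)\qquad\text{whenever}\qquad 0<w<\EE[Z_j\mid Z_j>u].
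\end{equation}
Then Eq.~\eqref{eq:ratio} holds.
\end{lemma}

\begin{proof}
List the pairs $(i,u)$, where $u$ is an atom of $Z_i$ other than its largest, in nondecreasing order of $u$. At stage $k$ the first $k$ pairs are \emph{revealed}. Let $Z_i^{(k)}=Z_i$ if $Z_i$ is a revealed atom of variable $i$. Otherwise let $Z_i^{(k)}$ be the mean of $Z_i$ conditional on its not being one; we call this number the \emph{top value} of coordinate $i$. It exceeds the revealed atoms of that coordinate. We have $\Z^{(0)}=\EE\Z$, and $\Z^{(k)}=\Z$ at the last stage.

Let $\Omega_k$ be the support of $\Z^{(k)}$, a product set. A \emph{chain} $C$ in $\Omega_k$ is a sequence $\z^0,\dots,\z^J$ that ends at the vector of top values, and in which each step raises exactly one coordinate. For $\varphi:\Omega_k\to[0,\infty)$, put
\[
I(C,\varphi)=\sum_{j=0}^JH(\z^j)\big(\varphi(\z^j)-\varphi(\z^{j-1})\big),\qquad\varphi(\z^{-1})=0 .
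\]
We show by induction on $k$ that every nondecreasing $\varphi\ge0$ has a chain with
\begin{equation}
\label{eq:claim}
I(C,\varphi)\ge H(\EE\Z)\,\EE\varphi(\Z^{(k)}).
\end{equation}
This proves the lemma. Indeed, at the last stage take $\varphi=\mathbf 1\{H\le\beta\}$. Then $I(C,\varphi)$ is either zero or the value of $H$ at the first point of $C$ with $H\le\beta$.

For $k=0$ the one-point chain gives equality. Now assume the claim at stage $k$, and let $(i,u)$ be the next pair. Write $m$ and $v$ for the top values of coordinate $i$ before and after $u$ is revealed. Then $u<m<v$, and
\[
p:=\PP(Z_i>u\mid Z_i\ge u)=\frac{m-u}{v-u}.
\]

\textbf{Step 1: the candidate chains.} For $\z\in\Omega_k$ with $z_i=m$, let $\z_-$ and $\z_+$ be obtained by replacing $z_i$ with $u$ and $v$. Given a nondecreasing $\varphi\ge0$ on $\Omega_{k+1}$, define
\[
\bar\varphi(\z)=\begin{cases}(1-p)\varphi(\z_-)+p\,\varphi(\z_+),&z_i=m,\\ \varphi(\z),&z_i\ne m.\end{cases}
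\]
The previously revealed atoms of $Z_i$ are below $u$, so $\bar\varphi$ is nondecreasing. By independence, $\EE\bar\varphi(\Z^{(k)})=\EE\varphi(\Z^{(k+1)})$.

Let $C$ satisfy Eq.~\eqref{eq:claim} for $\bar\varphi$. Its points with $z_i=m$ form a final segment $\z^s,\dots,\z^J$. For $s\le r\le J$,
\[
C_r=(\z^0,\dots,\z^{s-1},\ \z^s_-,\dots,\z^r_-,\ \z^r_+,\dots,\z^J_+)
\]
is a chain in $\Omega_{k+1}$. It suffices to find an average of the numbers $I(C_r,\varphi)$ that is at least $I(C,\bar\varphi)$.

\textbf{Step 2: the weights.} For $s\le j\le J$, let $H_j^-\ge H_j\ge H_j^+$ be the values of $H$ at $\z^j_-$, $\z^j$ and $\z^j_+$. Put $H_{J+1}=H^+_{J+1}=0$. Define $\theta_s=0$, $\theta_{J+1}=1$, and
\[
\theta_j=\frac{H_j^--H_j}{H_j^--H_j^+}\in[0,1],\qquad s<j\le J,
\]
with $\theta_j=0$ if the denominator vanishes. In all cases,
\begin{equation}
\label{eq:level}
(1-\theta_j)H_j^-+\theta_jH_j^+\ge H_j,\qquad s\le j\le J .
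\end{equation}
We claim that for $s\le j\le J$,
\begin{equation}
\label{eq:two}
\theta_j\le\theta_{j+1}\qquad\text{and}\qquad\theta_{j+1}(H_j^+-H_{j+1}^+)\ge p\,(H_j-H_{j+1}).
\end{equation}

Let $j<J$. The step from $\z^j$ to $\z^{j+1}$ raises a coordinate other than $i$ from some $u'$ to some $v'$. Since $u'$ is not a top value, it is a revealed atom, and so $u'\le u$. Let $\rr$ collect the other $n-2$ coordinates.

By Eq.~\eqref{eq:diff1}, $H_{j+1}^-=H_{j+1}^+$ happens only if no entry of $\z^{j+1}_+$ is positive. In that case $\theta_j=\theta_{j+1}=0$ and $H_j=H_{j+1}=1$, so Eq.~\eqref{eq:two} holds. Otherwise Eq.~\eqref{eq:diff1} gives
\[
\theta_{j+1}=p\,\frac{f(\rr,v',u,m)}{f(\rr,v',u,v)},
\]
and $\theta_j$ is either zero or the same expression with $u'$ in place of $v'$. Lemma~\ref{lem:tp} with $\y=(\rr,u)$, $x=u'$ and $x'=v'$ gives $\theta_j\le\theta_{j+1}$. Next,
\[
H_j-H_{j+1}=\frac{v'-u'}{n}f(\rr,v',u',m),\qquad H_j^+-H_{j+1}^+=\frac{v'-u'}{n}f(\rr,v',u',v).
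\]
So the second inequality in Eq.~\eqref{eq:two} is Lemma~\ref{lem:tp} with $\y=(\rr,v')$, $x=u'$ and $x'=u$. Every argument of $f$ used here has two distinct entries, so none is the zero vector.

For $j=J$ we must show $H_J^+\ge pH_J$. Apply Eq.~\eqref{eq:diff2}, with $\y$ the top values of the coordinates other than $i$. Let $v^*$ be the largest of the numbers $\EE[Z_\ell\mid Z_\ell>u]$ over those $\ell$ with $\PP(Z_\ell>u)>0$. Then $v^*\ge v>u$. Since no atom above $u$ has been revealed, every top value is at most $v^*$. Hence $M<v^*$ almost surely. If $M\le0$, then $\psi(M)=0$. If $0<M<v^*$, then Eq.~\eqref{eq:C} gives
\[
\frac{M-u}{n}\psi(M)=\frac{M-u}{M+c(M)}\,S(M)\le S(M).
\]
The right side of Eq.~\eqref{eq:diff2} is therefore nonnegative, which proves Eq.~\eqref{eq:two}.

\textbf{Step 3: averaging.} Let $a_j=\varphi(\z^j_-)$ for $s\le j\le J$, and $a_{s-1}=\varphi(\z^{s-1})$. The numbers
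\[
\Delta_j=a_j-a_{j-1},\qquad \delta_j=\varphi(\z^j_+)-a_j
\]
are nonnegative. The points before $\z^s$ contribute the same amount $I_0$ to all the sums. Summation by parts, with $j$ ranging over $s,\dots,J$, gives
\begin{align*}
I(C,\bar\varphi)&=I_0+\sum_jH_j\Delta_j+\sum_jp\,(H_j-H_{j+1})\delta_j,\\
I(C_r,\varphi)&=I_0+\sum_{j\le r}H_j^-\Delta_j+\sum_{j>r}H_j^+\Delta_j+\sum_{j\ge r}(H_j^+-H_{j+1}^+)\delta_j .
\end{align*}
Choose $r$ with probability $\theta_{r+1}-\theta_r$, so that $\PP(r<j)=\theta_j$. The average of $I(C_r,\varphi)$ is
\[
I_0+\sum_j\big[(1-\theta_j)H_j^-+\theta_jH_j^+\big]\Delta_j+\sum_j\theta_{j+1}(H_j^+-H_{j+1}^+)\delta_j .
\]
By Eqs.~\eqref{eq:level} and~\eqref{eq:two}, this is at least $I(C,\bar\varphi)$.
\end{proof}

A discretization, given in Appendix~\ref{apx:lemmas}, removes the restriction to finite supports.

\begin{lemma}
\label{lem:general}
Let $Z_1,\dots,Z_n$ be independent and integrable. Eq.~\eqref{eq:ratio} holds in each of the following cases:
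\begin{enumerate}
\item[(a)] $\EE Z_i=0$ and $\EE[Z_i\mid Z_i\ge-c(w)]\le w$ for all $i$ and all $w>0$;
\item[(b)] $c$ is constant and $Z_i\ge-c$ for all $i$.
\end{enumerate}
\end{lemma}

Case (a) gives coverage for unbounded data.

\begin{theorem}
\label{thm:envelope}
Let $X_1,\dots,X_n$ be independent, each with mean $\mu$ and envelope $c$. Then for every $\alpha\in(0,1)$,
\[
\PP(B_c^\alpha(\X)<\mu)\le\alpha .
\]
\end{theorem}
\begin{proof}
Put $Z_i=\mu-X_i$, so that $H(\EE\Z)=1$. If $B_c^\alpha(\x)<\mu$, then $H(\z)=\PP(A(\x)+W\ge\mu)\le\alpha$ by the definition of a quantile. Apply Lemma~\ref{lem:general}(a).
\end{proof}

For unequal means we need to know how small the denominator in Eq.~\eqref{eq:ratio} can be. The next lemma extends the fact that an integer mean of a binomial distribution is also a median \citep{JogdeoSamuels1968}. It is proved in Appendix~\ref{apx:median}.

\begin{lemma}
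\label{lem:median}
If $\bmu\in(-\infty,b]^n$ has average $\bar\mu<b$, then $K_{\bar\mu}(\bmu)\ge1/2$.
\end{lemma}

\begin{theorem}
\label{thm:unequal}
Let $X_1,\dots,X_n$ be independent and integrable, with $X_i\le b$ and arbitrary means $\bmu=(\mu_1,\dots,\mu_n)$. For all $t<b$ and $\beta>0$,
\begin{equation}
\label{eq:unequal}
\PP(K_t(\X)\le\beta)\le\frac{\beta}{K_t(\bmu)} .
\end{equation}
In particular, with $\bar\mu=\frac1n\sum_i\mu_i$ and any $\alpha\in(0,1)$,
\begin{equation}
\label{eq:average}
\PP(G^\alpha(\X)<\bar\mu)\le2\alpha .
\end{equation}
If the observations lie in a set $D$ with $\sup D=b$, then Eq.~\eqref{eq:average} also holds for $b^\alpha_{D,T}$, for every $T$.
\end{theorem}
\begin{proof}
Put $Z_i=t-X_i$ and $c\equiv b-t$. Lemmas~\ref{lem:constant} and~\ref{lem:general}(b) give Eq.~\eqref{eq:unequal}. If $\bar\mu=b$, then every $X_i=b$ almost surely and Eq.~\eqref{eq:average} is trivial. Otherwise $G^\alpha(\X)<\bar\mu$ implies $K_{\bar\mu}(\X)\le\alpha$, and we apply Eq.~\eqref{eq:unequal} and Lemma~\ref{lem:median}. The last statement follows from Eq.~\eqref{eq:dominates}.
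\end{proof}

The two theorems are separate extensions. We do not prove a bound on the average of unequal means for data with no upper limit.

\section{Computation}

Computing $B^\alpha_c$ requires no optimization. Choose a number of draws $l$ such that $k=\lfloor\alpha(l+1)\rfloor\ge1$.
\begin{enumerate}
\item Draw standard exponentials $E_1,\dots,E_n$ and a uniform $U$ on $(0,1)$, all independent.
\item Record $\sum_iE_ix_i/\sum_iE_i+S^{-1}(U)$.
\item After $l$ independent repetitions, return the $k$th largest recorded value.
\end{enumerate}

The Monte Carlo error costs no coverage. Given the data, the number of recorded values that are at least $\mu$ is binomial with parameters $l$ and $H(\Z)$, where $Z_i=\mu-X_i$. The output is below $\mu$ when this number is less than $k$. By Lemma~\ref{lem:general}(a), $H(\Z)$ is stochastically at least as large as a uniform variable. The failure probability is therefore at most
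\[
\int_0^1\PP(\mathrm{Bin}(l,u)<k)\,du=\frac{k}{l+1}\le\alpha .
\]

\section{Relationships with Existing Bounds}
\label{sec:comparison}

The propositions of this section and the next are proved in Appendix~\ref{apx:rest}.

\subsection{Special Case: Bounded Support and a Common Mean}

If every $\mu_i\ge t$, then $K_t(\bmu)=1$ and Eq.~\eqref{eq:unequal} is the theorem of \citet{VT2026}, applied to the nonnegative variables $(b-X_i)/(b-t)$. With Eq.~\eqref{eq:dominates}, it gives the coverage theorem of \citet{Phan2021}. By Lemma~\ref{lem:constant}, the common-mean case also follows from Theorem~\ref{thm:envelope} with $c\equiv b-\mu$.

\subsection{Optimality and Comparison with Clipping}
\label{sec:clipping}

No quantile of the correction $W$ can be lowered.

\begin{proposition}
\label{prop:optimal}
Let $B$ be a UCB that fails with probability at most $\alpha$ for i.i.d.\ samples from every distribution with envelope $c$. Then $B(x,\dots,x)\ge B_c^\alpha(x,\dots,x)$ for every $x\in\R$. If $B$ is a function of $B_c^\alpha$, then $B\ge B_c^\alpha$ at every sample.
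\end{proposition}

The other way to use Gaffke's test on unbounded data is to clip. Fix $h>0$, and let $\eta$ be an upper bound on $\EE(X-\mu-h)_+$ over all distributions with envelope $c$. To test a candidate mean $t$, replace each $x_i$ by $\min\{x_i,t+h\}$ and compute $K_{t-\eta}$ with $b=t+h$. Our test is at least as powerful at every sample that this operation leaves unchanged.

\begin{proposition}
\label{prop:clip}
For every such $h$ and $\eta$, if $\max_ix_i\le t+h$, then $\PP(A(\x)+W\ge t)$ is at most the clipped $p$-value.
\end{proposition}

Both propositions concern the full class of distributions with envelope $c$. On a smaller class, such as one defined by a moment bound, clipping may use a smaller $\eta$, and we claim neither optimality nor dominance there.

\subsection{Sharpness for Unequal Means}

\textbf{The ratio.} Suppose $x_i\le\mu_i\le t<b$, and let $X_i$ take the values $x_i$ and $b$ with mean $\mu_i$. The exponential representation of the weights gives $K_t(\x)=\prod_i(b-t)/(b-x_i)$, and likewise for $\bmu$. Hence
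\[
\PP(\X=\x)=\prod_i\frac{b-\mu_i}{b-x_i}=\frac{K_t(\x)}{K_t(\bmu)} .
\]
For such mean vectors, equality in Eq.~\eqref{eq:unequal} is thus attained at every $\beta\le K_t(\bmu)$.

\textbf{The constant $2$.} Let $b=1$ and $n=2k$, and let the sample consist of $k$ zeros and $k$ ones with probability one. Then $\bar\mu=1/2$ and $K_{1/2}(\X)=\PP(\mathrm{Bin}(n,1/2)\ge k)$, which tends to $1/2$. For any $\alpha>1/2$ and large $n$, the bound fails with probability one. So the constant in Eq.~\eqref{eq:average} cannot be reduced uniformly in $n$ and $\alpha$. The same holds for $b^\alpha_{D,T}$ with $D=\{0,1\}$ and $T$ the sample mean, because it equals $G^\alpha$.

\textbf{A fixed level.} The constant cannot be $1$ at any level when $n\ge2$ \citep{MattnerTasto2015}. Let $X_1=0$ with probability $q$, and let all other outcomes be $1$. On the event $X_1=0$ the bound is $(1-\alpha)^{1/n}$. This is below $\bar\mu$ whenever $q<n(1-(1-\alpha)^{1/n})$, and that threshold exceeds $\alpha$. We have not determined the best constant for a fixed small $\alpha$.

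\section{Examples}
\label{sec:examples}

Two standard tail assumptions give explicit envelopes.

\begin{proposition}
\label{prop:examples}
Let $X$ have mean $\mu$, and let $s>0$.
\begin{enumerate}
\item[(a)] Suppose $\EE|X-\mu|^p\le s^p$ with $p\ge2$. Put $q=p/(p-1)$ and $\sigma=s\kappa_p^{-1/p}$, where
\[
\kappa_p=\inf_{r>0}\frac{1+r^{p-1}}{1+r}\ge\frac12 .
\]
Then $X$ has envelope $c(w)=\sigma^qw^{1-q}$, and $S(w)=(1+(w/\sigma)^q)^{-n/q}$ for $w>0$.
\item[(b)] Suppose $\EE e^{\lambda(X-\mu)}\le e^{\lambda^2s^2/2}$ for all $\lambda>0$. Then $X$ has envelope $c(w)=2s\sqrt{\log(2+s/w)}$.
\end{enumerate}
\end{proposition}

For instance, $\kappa_4=3/4$. If the fourth central moment is at most $s^4$, the $(1-\alpha)$-quantile of
\[
A(\x)+(4/3)^{1/4}\,s\,\big(U^{-4/(3n)}-1\big)^{3/4},\qquad U\text{ uniform on }(0,1),
\]
is a UCB with guaranteed coverage.

In large samples the bound agrees to first order with the normal bound that uses the true variance.

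\begin{proposition}
\label{prop:efficient}
Suppose $wc(w)\to0$ as $w\downarrow0$, which holds in case (a) for $p>2$ and in case (b). Let $X_1,X_2,\dots$ be i.i.d.\ with variance $\tau^2\in(0,\infty)$ and sample means $\bar X_n$. Then almost surely
\[
\sqrt n\,\big(B_c^\alpha(X_1,\dots,X_n)-\bar X_n\big)\to\tau\,\Phi^{-1}(1-\alpha),
\]
where $\Phi$ is the standard normal CDF.
\end{proposition}

\begin{thebibliography}{99}
\small
\bibitem[Anderson(1969)]{Anderson1969} T.~W. Anderson. Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. \emph{Bull. Int. Statist. Inst.}, 43, 1969.
\bibitem[Az\'ema and Yor(1979)]{AzemaYor1979} J.~Az\'ema and M.~Yor. Une solution simple au probl\`eme de Skorokhod. \emph{S\'eminaire de Probabilit\'es XIII}, 1979.
\bibitem[Bissias and Learned-Miller(2026)]{BLM2026} G.~Bissias and E.~Learned-Miller. On the order-conditional optimality of Gaffke's bound. arXiv:2607.22971, 2026.
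\bibitem[Borell(1975)]{Borell1975} C.~Borell. Convex set functions in $d$-space. \emph{Period. Math. Hungar.}, 6, 1975.
\bibitem[Brascamp and Lieb(1976)]{BL1976} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem[de Boor(2005)]{deBoor2005} C.~de Boor. Divided differences. \emph{Surv. Approx. Theory}, 1, 2005.
\bibitem[Gaffke(2005)]{Gaffke2005} N.~Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Math. Methods Statist.}, 14, 2005.
\bibitem[Gil-Pelaez(1951)]{GilPelaez1951} J.~Gil-Pelaez. Note on the inversion theorem. \emph{Biometrika}, 38, 1951.
\bibitem[Hoeffding(1956)]{Hoeffding1956} W.~Hoeffding. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 27, 1956.
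\bibitem[Hoeffding(1963)]{Hoeffding1963} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[Jogdeo and Samuels(1968)]{JogdeoSamuels1968} K.~Jogdeo and S.~M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. \emph{Ann. Math. Statist.}, 39, 1968.
\bibitem[Learned-Miller and Thomas(2019)]{LMT2019} E.~Learned-Miller and P.~S. Thomas. A new confidence interval for the mean of a bounded random variable. arXiv:1905.06208, 2019.
\bibitem[Lo(1987)]{Lo1987} A.~Y. Lo. A large sample study of the Bayesian bootstrap. \emph{Ann. Statist.}, 15, 1987.
\bibitem[Mattner and Tasto(2015)]{MattnerTasto2015} L.~Mattner and C.~Tasto. Confidence intervals for average success probabilities. \emph{Probab. Math. Statist.}, 35, 2015. arXiv:1403.0229.
\bibitem[Ming et al.(2026)]{Ming2026} J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
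\bibitem[Phan et al.(2021)]{Phan2021} M.~Phan, P.~S. Thomas, and E.~Learned-Miller. Towards practical mean bounds for small samples. arXiv:2106.03163, 2021.
\bibitem[Ramdas and Martinez-Taboada(2026)]{RMT2026} A.~Ramdas and D.~Martinez-Taboada. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058, 2026.
\bibitem[Rubin(1981)]{Rubin1981} D.~B. Rubin. The Bayesian bootstrap. \emph{Ann. Statist.}, 9, 1981.
\bibitem[Vlassis and Thomas(2026)]{VT2026} N.~Vlassis and P.~S. Thomas. An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415, 2026.
\bibitem[Zhu and Duchi(2026)]{ZhuDuchi2026} Y.~Zhu and J.~C. Duchi. Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360, 2026.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large Supplementary Material}\end{center}
\begin{itemize}
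\item Appendix~\ref{apx:lemmas} proves Lemmas~\ref{lem:diff}, \ref{lem:tp} and~\ref{lem:general}.
\item Appendix~\ref{apx:median} proves the median inequality, Lemma~\ref{lem:median}.
\item Appendix~\ref{apx:rest} proves the propositions of Sections~\ref{sec:comparison} and~\ref{sec:examples}.
\end{itemize}

\section{Proofs for Section~\ref{sec:main}}
\label{apx:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
The Hermite--Genocchi formula \citep{deBoor2005} states that the divided difference of a smooth function $\Psi$ at $k+1$ points, not necessarily distinct, is
\[
[z_0,\dots,z_k]\Psi=\frac1{k!}\,\EE\,\Psi^{(k)}(A(z_0,\dots,z_k)).
\]
Suppose first that $S$ is smooth and $\psi=-S'$. Choose $\Psi$ with $\Psi^{(n-1)}=S$, so that $H(\z)=(n-1)!\,[\z]\Psi$. The recursion
\[
[\y,v]\Psi-[\y,m]\Psi=(v-m)\,[\y,m,v]\Psi
\]
gives Eq.~\eqref{eq:diff1}.

Now let $\Psi_1(w)=(w-u)\Psi(w)$. By Leibniz's rule, $[\y,x]\Psi_1=(x-u)[\y,x]\Psi+[\y]\Psi$, where the last term is absent if $n=1$. Also $\Psi_1^{(n)}(w)=nS(w)-(w-u)\psi(w)$. The same recursion applied to $\Psi_1$ gives Eq.~\eqref{eq:diff2}.

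For our $S$, mollify and pass to the limit. The mollified functions converge to $S$ uniformly, and their derivatives converge boundedly to $-\psi$ away from $0$. Since $m<v$, the variable $M$ has no atom.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tp}]
We use the following form of the Borell--Brascamp--Lieb inequality \citep{Borell1975,BL1976}. If $N$ is positive and convex on $\R\times\R_+^k$, $\beta>k$, and the integrals are finite, then
\[
w\mapsto\Big(\int_{\R_+^k}N(w,\mathbf e)^{-\beta}\,d\mathbf e\Big)^{-1/(\beta-k)}
\]
is convex.

\textbf{Convexity of $\gamma=\psi^{-1/(n+1)}$.} Put $\epsilon=1/(n+1)$. On $(0,\infty)$, Eq.~\eqref{eq:W} gives $\gamma'/\gamma=(1+\epsilon c')/(w+c)$, and therefore
\[
(w+c)^2\,\frac{\gamma''}{\gamma}=\epsilon\,c''(w+c)-(1-\epsilon)c'-\epsilon(1-\epsilon)(c')^2 .
\]
This is nonnegative because $c'\le0$ and $cc''\ge(c')^2$.

\textbf{Reduction to the smooth case.} Since $\psi$ is bounded, $\gamma$ is bounded away from zero. Let $\gamma_k$ be the function $w\mapsto\inf_{w'>0}(\gamma(w')+k|w-w'|)$, convolved with a smooth probability density supported in $[-k^{-2},k^{-2}]$. It is smooth and convex on $\R$ and has the same lower bound as $\gamma$. Moreover $\gamma_k^{-(n+1)}\to\psi$ away from $0$. If $\z\ne\mathbf 0$, then $A(\z)\ne0$ almost surely, so bounded convergence applies to $f(\z)$. We may thus assume that $\gamma$ is smooth, positive and convex on all of $\R$.

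\textbf{Two free entries.} Write $F(x,m)=f(\y,x,m)$ and $\rho(w)=F(w,w)$. The weights of the last two entries split their total uniformly, independently of the other weights. Hence
\begin{equation}
\label{eq:F}
F(x,m)=\int_0^1\rho(\lambda x+(1-\lambda)m)\,d\lambda .
\end{equation}
We claim that $\rho^{-1/2}$ is convex. For $n=1$ this function is $\gamma$. For $n\ge2$, the weights $d_1,\dots,d_{n-1}$ of $\y$ have density $n!\,d_0$, where $d_0=1-\sum_{i\ge1}d_i$. Substitute $d_i=e_i/(1+\sum_je_j)$, whose Jacobian is $d_0^{\,n}$. This gives
\[
\rho(w)=n!\int_{\R_+^{n-1}}N(w,\mathbf e)^{-(n+1)}\,d\mathbf e,\qquad
N(w,\mathbf e)=\Big(1+\sum_ie_i\Big)\,\gamma\Big(\frac{w+\sum_iy_ie_i}{1+\sum_ie_i}\Big).
\]
The function $N$ is the perspective of $\gamma$ composed with an affine map, so it is convex. The quoted inequality with $\beta=n+1$ and $k=n-1$ proves the claim.

The rest is the classical cross-ratio computation for maps with negative Schwarzian derivative. By the claim and Eq.~\eqref{eq:F},
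\[
F(x,m)\ge\int_0^1\big(\lambda\rho(x)^{-1/2}+(1-\lambda)\rho(m)^{-1/2}\big)^{-2}d\lambda=\sqrt{\rho(x)\rho(m)} .
\]
For $x\ne m$ we have $F(x,m)=(x-m)^{-1}\int_m^x\rho$, so
\[
\frac{\partial^2\log F}{\partial x\,\partial m}=\frac1{(x-m)^2}\left(\frac{\rho(x)\rho(m)}{F(x,m)^2}-1\right)\le0 .
\]
By continuity the inequality also holds for $x=m$. Integrating it over $[x,x']\times[m,v]$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:general}]
Let $N$ be a positive integer and $\delta=1/N$. Partition $\R$ into $(-\infty,-N]$, intervals $(a-\delta,a]$ that tile $(-N,N]$, and $(N,\infty)$. On the first cell put $Z_i'=-N$. On every other cell let $Z_i'$ be the conditional mean of $Z_i$ given that cell. The $Z'_i$ are independent and finitely supported, and $Z_i'$ lies in the same cell as $Z_i$. Also $Z_i'\to Z_i$ in $L^1$ as $N\to\infty$.

Sums of log-convex functions are log-convex, so $c+\delta$ is an envelope. We check Eq.~\eqref{eq:C} for the $Z_i'$ and this envelope. In case (b), every atom is at least $-c$.

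In case (a), suppose some atom satisfies $u<-c(w)-\delta$. The right endpoint $a$ of its cell satisfies $u\le a<u+\delta$, so $a<-c(w)$. For every $j$ we have $\PP(Z_j>a)>0$, because $\EE Z_j=0$. The mean of a variable conditional on exceeding a threshold is nondecreasing in the threshold. Therefore
\[
\EE[Z_j'\mid Z_j'>u]\le\EE[Z_j'\mid Z_j'>a]=\EE[Z_j\mid Z_j>a]\le\EE[Z_j\mid Z_j\ge-c(w)]\le w .
\]
This is the contrapositive of Eq.~\eqref{eq:C}.

Let $S_N$ and $H_N$ correspond to $c+\delta$. By monotone convergence, $S_N\to S$ pointwise. These are survival functions and $S$ is continuous, so the convergence is uniform, and so is $H_N\to H$. Thus $H_N(\Z')\to H(\Z)$ in probability and $H_N(\EE\Z')\to H(\EE\Z)$. For $\beta'>\beta$, Lemma~\ref{lem:finite} gives
\[
\PP(H(\Z)\le\beta)\le\liminf_{N\to\infty}\PP(H_N(\Z')\le\beta')\le\frac{\beta'}{H(\EE\Z)} .
\]
Let $\beta'\downarrow\beta$.
\end{proof}

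\section{Proof of Lemma~\ref{lem:median}}
\label{apx:median}

Put $y_i=(\bar\mu-\mu_i)/(b-\bar\mu)$, so that $y_i\ge-1$ and $\sum_iy_i=0$. With independent standard exponentials $E_0,\dots,E_n$,
\[
K_{\bar\mu}(\bmu)=\PP\Big(E_0-\sum_{i=1}^ny_iE_i\ge0\Big).
\]
If every $y_i=0$, this equals $1$. Otherwise both signs occur among the $y_i$. We use the classical method of steepest descent.

On the upper half-plane, with principal logarithms, define
\[
\Lambda(\zeta)=\sum_i\log(1+y_i\zeta),\qquad L=e^\Lambda,\qquad h(\zeta)=\log\frac{\zeta}{1-\zeta}.
\]
The inversion formula of \citet{GilPelaez1951} states that a continuous variable $Y$ with characteristic function $\phi$ has $\PP(Y\ge0)=\frac12+\frac1\pi\int_0^\infty\im\phi(s)\,ds/s$. Here $\phi(s)=1/((1-\mathrm is)L(\mathrm is))$ and $h'(\zeta)=1/(\zeta(1-\zeta))$, so
\begin{equation}
\label{eq:inversion}
K_{\bar\mu}(\bmu)-\frac12=\frac1\pi\lim_{\eta\downarrow0}\,\im\int_{\mathrm i\eta}^{\mathrm i\infty}\frac{h'(\zeta)}{L(\zeta)}\,d\zeta .
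\end{equation}

\textbf{The path.} We have
\[
\im\Lambda'(\zeta)=-\im\zeta\,\sum_i\frac{y_i^2}{|1+y_i\zeta|^2}<0 .
\]
So $\im\Lambda$ decreases strictly along each horizontal line, from $\pi\,\#\{i:y_i>0\}$ to $-\pi\,\#\{i:y_i<0\}$. For each $\eta>0$ there is therefore a unique point $\zeta(\eta)=\xi(\eta)+\mathrm i\eta$ with $\im\Lambda=0$. It depends smoothly on $\eta$ by the implicit function theorem.

Along this path, $d\Lambda/d\eta=\Lambda'\zeta'$ is real. Since $\im\zeta'=1$ and $\im(1/\Lambda')>0$, it is positive. Thus $L$ is positive and increasing on the path. It tends to infinity because $|1+y_i\zeta|\ge|y_i|\eta$.

Near zero, $\Lambda(\zeta)=-\frac12\zeta^2\sum_iy_i^2+O(|\zeta|^3)$. For each $\epsilon>0$, it follows that $\im\Lambda$ has opposite signs at $\pm\epsilon\eta+\mathrm i\eta$ when $\eta$ is small. Hence $\xi(\eta)=o(\eta)$.

\textbf{Moving the contour.} By Cauchy's theorem we may move the integral in Eq.~\eqref{eq:inversion} to this path. The connecting segment at a small height $\eta$ has length $o(\eta)$, and the integrand on it is $O(1/\eta)$. On the whole horizontal line at a large height $R$, we have $\int|h'|\le\pi/R$ and $\sup|1/L|\to0$. So both connecting segments contribute nothing in the limit.

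Let $\vartheta(\eta)=\im h(\zeta(\eta))\in(0,\pi)$, which tends to $\pi/2$ as $\eta\downarrow0$. Integration by parts along the path gives
\begin{equation}
\label{eq:angle}
K_{\bar\mu}(\bmu)-\frac12=\frac1\pi\int_0^\infty\Big(\vartheta-\frac\pi2\Big)\,d\Big(-\frac1L\Big).
\end{equation}

\textbf{The sign.} The condition $\vartheta\ge\pi/2$ is equivalent to $\re(1/\zeta)\le1$. Suppose instead that $1/\zeta=a-\mathrm ir$ at some point of the path, with $a>1$ and $r>0$. For $y\ge-1$,
\[
\arg(1+y\zeta)=\arctan\frac ra-\arctan\frac r{a+y}.
\]
This function of $y$ is strictly concave and vanishes at $y=0$. Since the $y_i$ sum to zero and are not all zero, Jensen's inequality gives $\im\Lambda(\zeta)<0$, a contradiction. The right side of Eq.~\eqref{eq:angle} is therefore nonnegative. \qed

\section{Proofs for Sections~\ref{sec:comparison} and~\ref{sec:examples}}
\label{apx:rest}

The first two proofs use the same family of distributions. Let $W_1$ have survival function $S_1=S^{1/n}$. Eq.~\eqref{eq:W} gives $(wS_1)'=-cS_1'$, and so
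\begin{equation}
\label{eq:bary}
\EE[c(W_1)\mathbf 1\{W_1\le w\}]=wS_1(w).
\end{equation}
For $w_0>0$, let $Y_{w_0}=c(W_1)$ if $W_1\le w_0$, and $Y_{w_0}=-w_0$ otherwise. By Eq.~\eqref{eq:bary}, $\EE Y_{w_0}=0$.

Since $c$ is nonincreasing, the event $\{Y_{w_0}>c(w)\}$ agrees almost surely with $\{W_1\le w_1\}$ for some $0\le w_1\le\min\{w,w_0\}$. Eq.~\eqref{eq:bary} then gives $\EE[Y_{w_0}\mid Y_{w_0}\le c(w)]=-w_1\ge-w$. Thus $Y_{w_0}$ has envelope $c$.

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
We have $B_c^\alpha(x,\dots,x)=x+S^{-1}(\alpha)$. Let $0<w_0<S^{-1}(\alpha)$. The variable $x+w_0+Y_{w_0}$ has mean $x+w_0$, and $n$ independent copies all equal $x$ with probability $S(w_0)>\alpha$. Coverage forces $B(x,\dots,x)\ge x+w_0$. Let $w_0\uparrow S^{-1}(\alpha)$. The second statement follows because $B_c^\alpha$ takes every real value on constant samples.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
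By Lemma~\ref{lem:constant}, the clipped $p$-value at such a sample is $\PP(A(\x)+W'\ge t)$, where $W'\ge\eta$ is independent of the weights and
\[
\PP(W'>w)=\Big(\frac{h+\eta}{h+w}\Big)^n\qquad\text{for }w\ge\eta .
\]
For $w>0$, Eq.~\eqref{eq:bary} gives
\[
\eta\ge\EE(Y_w-h)_+\ge\EE[(Y_w-h)\mathbf 1\{W_1\le w\}]=(w+h)S_1(w)-h .
\]
So $S(w)\le((h+\eta)/(h+w))^n$, and $W$ is stochastically no larger than $W'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Fix $w>0$. Write $Y=X-\mu$, $c=c(w)$, $\pi_0=\PP(Y\le c)$ and $d=-\EE[Y\mid Y\le c]$. We must show that $d\le w$, and we may assume $d>0$. Since $\EE Y=0$,
\[
\pi_0d=\EE[Y\mathbf 1\{Y>c\}]\ge c(1-\pi_0),\qquad\text{so}\qquad\pi_0\ge\frac c{c+d}.
\]

(a) The function $c$ is a negative power, so it is an envelope. Applying Jensen's inequality on $\{Y\le c\}$,
\[
s^p\ge\pi_0d^p+c^{p-1}\pi_0d\ge cd\,\frac{d^{p-1}+c^{p-1}}{c+d}\ge\kappa_pc^{p-1}d .
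\]
Since $c^{p-1}w=\sigma^p=s^p/\kappa_p$, we get $d\le w$. The formula for $S$ follows by integrating $nw^{q-1}/(w^q+\sigma^q)$.

(b) The function $\log(2+s/w)=\log2+\int_0^{s/2}(w+r)^{-1}dr$ is a mixture of nonincreasing log-convex functions, so $c$ is an envelope. Put $r=c/s\ge1$ and $a=e^{r^2/4}=2+s/w$. With $\lambda=c/s^2\ge1/c$, we have $Y\mathbf 1\{Y>c\}\le ce^{\lambda(Y-c)}$. Hence $\pi_0d\le c/a^2$. Chernoff's bound gives $\pi_0\ge1-a^{-2}$. Using $r\le2+r^2/4\le a+1$,
\[
d\le\frac{sr}{a^2-1}\le\frac s{a-1}\le w .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:efficient}]
Fix $\epsilon>0$ and let $w=\epsilon/\sqrt n$. Integrating over $[w/2,w]$ in Eq.~\eqref{eq:W},
\[
-\log S(w)\ge\frac{nw}{2(w+c(w/2))}=\frac{\epsilon^2}{2w\,(w+c(w/2))}\to\infty .
\]
Thus $\sqrt n\,W\to0$ in probability.

What remains is the central limit theorem for the Bayesian bootstrap \citep{Lo1987}. For almost every data sequence, the sample variance tends to $\tau^2$ and $\max_{i\le n}|x_i-\bar x_n|/\sqrt n\to0$. By Lindeberg's theorem and the law of large numbers,
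\[
\sqrt n\,(A(\x)-\bar x_n)=\frac n{\sum_iE_i}\cdot\frac1{\sqrt n}\sum_i(x_i-\bar x_n)(E_i-1)
\]
converges in distribution to $N(0,\tau^2)$. Adding $\sqrt n\,W$ does not change the limit. The limiting CDF is continuous and strictly increasing, so the quantiles converge.
\end{proof}

\end{document}
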